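# Lazy Mixing Schedules Asymptotically Attain the Determinant Bound on Connected Non-Bipartite Graphs Other Than Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Liu and Al-Naffouri accelerate decentralized GNSS estimation by learning a periodic schedule of lazy doubly stochastic matrices on the receiver graph. We study how much such schedules can achieve on a connected graph with $R\ge3$ nodes and diameter $D$, when every self-weight is at least $\alpha$. For $1/2<\alpha<1$ and every non-bipartite graph other than a cycle, the optimal asymptotic contraction per round equals the lower bound given by the determinant. If the graph also has a perfect matching, this factor is $(2\alpha-1)^{R/(2R-2)}$, exactly as on the complete graph, whatever the bottlenecks. For the original choice $\alpha=1/2$, exact finite-time consensus is possible if and only if the graph is not a path, a star, or a cycle of length at least five, and polynomially many rounds then suffice. On bounded-degree graphs other than stars in which every node is within bounded distance of a node of degree at least three, $O(RD\log R)$ rounds suffice, and some such graphs require $\Omega(RD)$. All constructions use symmetric matrices. Their gains necessarily come late: with symmetric lazy matrices, the first halving of the worst-case error is at most a constant factor faster than with the best fixed matrix.

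## Introduction

In a decentralized satellite-navigation network, receivers agree on satellite corrections by repeatedly averaging with their neighbors. Zheng, Liu and Al-Naffouri [1] design the weights by training a deep linear network. Each layer has the form $(\mathbf W+\mathbf I)/2$, where $\mathbf W$ is nonnegative, doubly stochastic and supported on the communication graph. The product of $\tau$ layers is trained to approximate global averaging. On their 100-node graph with $\tau=15$, the error is $0.68$, against about $0.75$ for the fastest mixing Markov chain (FMMC) [2]. This raises the question of how far the error can be reduced under these constraints, and how long the window must be.

For a fixed symmetric matrix the answer is governed by geometry. The FMMC gap is at most a constant times the vertex conductance [3], and a broad class of time-invariant averaging rules needs order $R^2$ rounds on a path [4]. Time variation is known to help when the constraints are relaxed. With unrestricted real weights, exact averaging takes at most twice the graph radius [5], a result that guides the choice of window in [1]. With stochastic matrices whose diagonals need only be positive, it is possible on every connected graph [6], within $R(R-1)/2$ rounds [7]. Pairwise averaging with weights exactly $1/2$ can be exact only when $R$ is a power of two [8], and exact doubly stochastic schedules are known for specially designed topologies [9]. These results do not cover a prescribed graph on which every node must keep at least half of its own value.

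The optimal long-run factor is a *lower spectral radius*, and the closest general theory is that of Bochi and Morris [10]. They show that a compact set of invertible matrices with no dominated splitting approaches its determinant bound after arbitrarily small perturbations. We use their mechanism, related to [11], of inserting a correction between two copies of a long product to bring singular values together. General perturbations destroy sparsity and stochasticity, so our task is to build exact corrections from admissible layers. An analogous equalization of rates is known for diffusions with an added nonreversible drift [12]. Here every layer used is reversible.

The contributions are the following.

- For self-weights at least $\alpha>1/2$, we find the optimal asymptotic factor on every connected non-bipartite graph other than a cycle. For bipartite graphs with a node of degree at least three we give two-sided bounds, and the exact value when there is a perfect matching and $R\ge2/(2\alpha-1)$ (**Theorem 1**).
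- We classify the connected graphs on which the training loss of [1] can be zero, with a polynomial bound on the window (**Theorem 2**).
- We prove that symmetric schedules have an unavoidable transient (**Theorem 3**). For bounded-degree graphs with frequent branching, we determine the worst-case window for exact consensus up to one logarithm (**Theorem 4**).

The **Results** section states the theorems and the **Discussion** describes their limitations. Proofs are in **Methods**, except for the three exceptional families, which are treated in the **Supplementary Information**.

## Results

### The Design Problem

Let $G$ be a connected undirected graph with $R\ge3$ nodes and diameter $D$. Fix $\alpha\in[1/2,1)$ and put
$$\delta=1-\alpha,\qquad q=2\alpha-1,\qquad \mathbf J=\tfrac1R\mathbf 1\mathbf 1^\top .$$
A *layer* is a nonnegative doubly stochastic matrix $\mathbf W=[w_{rs}]$ with $w_{rr}\ge\alpha$, and with $w_{rs}=0$ for distinct nonadjacent $r,s$. For $\alpha=1/2$ these are the lazy layers of [1] with the mask of $G$.

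A *schedule* of length $\tau$ is a sequence of layers, with product $\mathbf A=\mathbf W^{(\tau-1)}\cdots\mathbf W^{(0)}$. It is *symmetric* if every layer is symmetric. Define
$$\epsilon_\tau^\star=\min\|\mathbf A-\mathbf J\|,\qquad \rho(G)=\inf_{\tau\ge1}(\epsilon_\tau^\star)^{1/\tau},\qquad \gamma(G)=1-\epsilon_1^\star ,$$
where the minimum is over all schedules of length $\tau$ and the norm is spectral. Thus $\rho(G)$ is the infimum of the contraction per round over periodic schedules. Symmetrizing a layer cannot increase its error, so $\gamma(G)$ is the lazy FMMC gap.

### The Determinant Governs the Asymptotic Rate

Let $\mu(G)$ be the least determinant of a symmetric layer, and let $\nu$ be the size of a maximum matching.

**Theorem 1 (Optimal asymptotic factor).** *Let $1/2<\alpha<1$, and suppose $G$ has a node of degree at least three.*

*(a) If $G$ is not bipartite, then*
$$\rho(G)=\mu(G)^{1/(R-1)}\le q^{\nu/(R-1)}.$$
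*If $G$ also has a perfect matching, then $\rho(G)=q^{R/(2R-2)}=\rho(K_R)$, where $K_R$ is the complete graph.*

*(b) If $G$ is bipartite, then*
$$q^{\nu/(R-1)}\le\rho(G)\le q^{(\nu-1)/(R-2)}.$$
*If $G$ also has a perfect matching and $R\ge2/q$, then $\rho(G)=\sqrt q$.*

*The lower bounds hold for all schedules. The upper bounds use only symmetric schedules.*

For example, take $\alpha=3/4$ and a path with 100 nodes. By Note S1, $\rho\ge\cos(\pi/100)>0.9995$. Adding one link between the first and third nodes gives $\rho=2^{-50/99}\approx0.705$. Adding all remaining links gives no further improvement.

### Three Families Obstruct Exact Consensus

When $\alpha>1/2$ all layers are invertible, so exact consensus is impossible. The parameterization of [1] lies exactly at the threshold.

**Theorem 2 (Zero training loss).** *Let $\alpha=1/2$. Then $\epsilon_\tau^\star=0$ for some $\tau$ if and only if $G$ is not a path, a star, or a cycle of length at least five. In that case a symmetric schedule of length $O(R^3D\log R)$ has product $\mathbf J$.*

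### Symmetric Schedules Have an Unavoidable Transient

**Theorem 3 (Transient).** *Every symmetric schedule of length $\tau$ satisfies*
$$\|\mathbf A-\mathbf J\|\ge\frac{1-\tau\gamma(G)}{1+\tau\gamma(G)}.$$
*If $G$ is a tree, this holds for every schedule.*

Halving the error with symmetric layers therefore takes at least $1/(3\gamma)$ rounds, while FMMC needs at most $\lceil(\ln2)/\gamma\rceil$. Exact consensus takes at least $1/\gamma$ rounds.

The FMMC eigenvalue $0.979$ reported in [1] corresponds to a gap of $0.021$. For that gap and $\tau=15$, the bound is about $0.52$. It applies to symmetric layers, a restriction that [1] does not impose.

### Frequent Branching Gives Near-Optimal Windows

Call $G$ *$(\Delta,h)$-branched* if $R\ge5$, $G$ is not a star, all degrees are at most $\Delta$, and every node is within distance $h$ of a node of degree at least three.

**Theorem 4 (Window length).** *Let $G$ be $(\Delta,h)$-branched and put $\tau_0=RD\log R/\delta$. If $G$ is a tree, one may instead take $\tau_0=\log^3R/\gamma(G)$. There are $C,c>0$, depending only on $\Delta$ and $h$, such that for all $\tau\ge C\tau_0$ symmetric schedules achieve*
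$$\epsilon^\star_\tau=0\quad\text{if }\alpha=\tfrac12,\qquad\qquad \epsilon^\star_\tau\le\exp\!\Big(-\frac{c\,\delta\tau}{\log R}\Big)\quad\text{if }\alpha>\tfrac12 .$$
*Conversely, for every order of $D$ between $\log R$ and $R$, there are $(3,1)$-branched trees on which $\epsilon_\tau^\star\le1/2$ requires $\tau=\Omega(RD/\delta)$.*

For $\alpha=1/2$, Theorems 3 and 4 locate the exact-consensus window of each $(\Delta,h)$-branched tree between $1/\gamma$ and $O(\log^3R/\gamma)$. They also show that the radius rule does not carry over to lazy layers. On the trees of the converse, a window of twice the radius leaves error $1-O(1/R)$.

## Discussion

The results separate two regimes. Bottlenecks determine when a symmetric schedule can begin to make substantial progress. Under the hypotheses of Theorem 1(a), they play no role in its eventual rate, which depends only on how much volume one layer can remove.

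Several questions remain open. Theorem 1 gives no bound on the window needed to approach its rate. Theorem 4 gives an explicit window, but loses a logarithm in the rate when $\alpha>1/2$. We do not determine $\rho$ on cycles or extend Theorem 3 to nonsymmetric layers on general graphs. We also do not claim that the exponent in Theorem 2 is optimal.

Our constructions rely on exact cancellations with real weights, and we make no claim about rounding errors or about whether gradient training finds them. They satisfy the block-contraction requirement of [1]. However, the step size allowed by the analysis in [1] shrinks with the window, so faster mixing does not by itself imply faster gradient tracking.

## Methods

### Notation and Conventions

Let $U=\mathbf 1^\perp$. Layers are contractions that preserve $U$, and $\|\mathbf A-\mathbf J\|=\|\mathbf A|_U\|$. Singular values $s_1\ge\dots\ge s_{R-1}$ and exterior powers $\wedge^k\mathbf A$ refer to $\mathbf A|_U$. Thus $\|\wedge^k\mathbf A\|=s_1\cdots s_k$.

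A symmetric layer has spectrum in $[q,1]$, and its *energy* is
$$\mathbf x^\top(\mathbf I-\mathbf W)\mathbf x=\sum_{\{r,s\}}w_{rs}(x_r-x_s)^2 .$$
On a tree every layer is symmetric, because double stochasticity balances the two flows across the cut defined by each edge.

For a connected node set $S$, let $U_S$ be the space of zero-sum vectors supported on $S$. The *block average* $\mathbf J_S$ replaces the entries on $S$ by their mean and fixes the others. These are the sharing moves of [13]. They need not be layers. We write $\mathbf 1_S$ and $\mathbf 1_r$ for indicator vectors, and $\mathbf d_e=\mathbf 1_r-\mathbf 1_s$ for an oriented edge $e=rs$.

A schedule *on* a subgraph uses only the edges of that subgraph. Schedules on disjoint subgraphs can run in parallel.

We repeatedly use the following **interpolation principle**. If two symmetric schedules of length at most $N$ give opposite signs to a continuous function of their product, then some symmetric schedule of length $N$ makes it zero. To see this, pad both with identities and interpolate linearly, layer by layer.

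### Sign Reversal from Three Leaves

**Lemma 1 (Approximating block averages).** *Let $T$ be a tree in $G$ with $n\ge2$ nodes. Then $\gamma(T)\ge\delta/(2n\operatorname{diam}T)$, and $\gamma(S)\ge\gamma(T)$ for every subtree $S$ with at least two nodes. Hence every subtree $S$ has a symmetric layer $\mathbf W$ on $S$ with $\|\mathbf W^t-\mathbf J_S\|\le e^{-t\gamma(T)}$ for all $t$.*

*Proof.* Root $T$ at $o$. Give edge $e$ the weight $\delta n_e/(2n)$, where $n_e$ counts the nodes below $e$. The weights at each node sum to at most $\delta$. For $\mathbf x\in U_T$, Cauchy–Schwarz along paths to the root gives
$$\|\mathbf x\|^2\le\sum_{r\in T}(x_r-x_o)^2\le\operatorname{diam}T\sum_e n_e(\mathbf d_e^\top\mathbf x)^2 .$$
This proves the first bound.

For the second, restrict the optimal edge weights of $T$ to $S$. Extend $\mathbf x\in U_S$ to $T$ by giving each node the value of its nearest node in $S$. The energy is unchanged, and the distance from the constant vectors is at least $\|\mathbf x\|$. So the energy is at least $\gamma(T)\|\mathbf x\|^2$. ∎

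**Lemma 2 (Three-leaf identity).** *Let $T$ be a tree with $n$ nodes and distinct leaves $a,b,c$. Put $\mathbf P_a=\mathbf J_{T\setminus\{a\}}$, and define $\mathbf P_b,\mathbf P_c$ likewise. These matrices fix all vectors that are constant on $T$, and*
$$\mathbf P_a\mathbf P_c\mathbf P_b\mathbf P_a=-(n-1)^{-3}\,\mathbf P_a\quad\text{on }U_T .$$

*Proof.* On $U_T$, $\mathbf P_a$ is the orthogonal projection onto the line through $\mathbf 1_a-\mathbf 1_T/n$. After normalization, the three such vectors have pairwise inner products $-1/(n-1)$. ∎

**Lemma 3 (Enforcing one linear condition).** *Let $T$ be a tree in $G$ with $n$ nodes and at least three leaves. For any $\mathbf x,\mathbf y\in U_T$, there is a symmetric schedule on $T$ of length $O(\log n/\gamma(T))$ whose product $\mathbf B$ satisfies $\mathbf y^\top\mathbf B\mathbf x=0$.*

*Proof.* We may assume $\|\mathbf x\|_\infty=\|\mathbf y\|_\infty=1$. List the nodes starting from a leaf $a$ so that every prefix is connected. Some two consecutive prefix sums of $\mathbf x$, counting the empty sum, differ by $1$. Hence some prefix $S$ has $|(\mathbf J_S\mathbf x)_a|\ge1/(2n)$. Choose $S'$ in the same way for $\mathbf y$. Then
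$$\mathbf y^\top\mathbf J_{S'}\mathbf P_a\mathbf J_S\mathbf x=\tfrac n{n-1}(\mathbf J_{S'}\mathbf y)_a(\mathbf J_S\mathbf x)_a$$
has modulus at least $1/(4n^2)$.

Replacing $\mathbf P_a$ by $\mathbf P_a\mathbf P_c\mathbf P_b\mathbf P_a$ gives a number of the opposite sign, with modulus greater than $1/(4n^5)$. Each expression contains at most six block averages. Approximate each within $n^{-6}/24$ by Lemma 1. Since $\|\mathbf x\|\|\mathbf y\|\le n$, both signs survive, and interpolation finishes the proof. ∎

### Equalizing Singular Values

In this subsection $G$ has a node of degree at least three. Put $m=R-1$ if $G$ is not bipartite, and $m=R-2$ otherwise.

**Lemma 4 (Cancellation in exterior powers).** *There is $N=N(G,\alpha)$ such that, for every $1\le k<m$ and all unit vectors $\omega,\omega'\in\wedge^kU$, some symmetric schedule of length $N$ has a product $\mathbf B$ with $\langle\omega',(\wedge^k\mathbf B)\omega\rangle=0$.*

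*Proof.* Write $\mathbf u_r=\mathbf 1_r-\mathbf 1/R$. If $S$ is connected and $|S|=R-k$, then $\mathbf J_S|_U$ is the orthogonal projection onto the span of the $k$ vectors $\mathbf u_r$ with $r\notin S$. So $\wedge^k\mathbf J_S=\pi\pi^\top$, where $\pi$ is their normalized wedge.

*Step 1: a sign reversal.* We find such an $S$, and a product $\mathbf Y$ of block averages, with $\wedge^k\mathbf Y=-\kappa\,\pi\pi^\top$ for some $\kappa>0$.

If $k\le R-3$, start from a node and three of its edges and grow a tree $T$ with $R-k+1$ nodes. It has three leaves $a,b,c$. Take $S=T\setminus\{a\}$ and $\mathbf Y=\mathbf P_a\mathbf P_c\mathbf P_b\mathbf P_a$. The orthogonal complement of $U_T$ in $U$ has dimension $k-1$ and is fixed pointwise. Lemma 2 therefore gives the claim.

The remaining case is $k=R-2$, with $G$ containing an odd cycle $e_1,\dots,e_\ell$. Under the isometry $\wedge^{R-2}U\cong U$ given by the Hodge star, $\wedge^k\mathbf J_e$ is the projection onto the line through $\mathbf d_e$. Orient the cycle. Consecutive unit vectors $\mathbf d_{e_i}/\sqrt2$ then have inner product $-1/2$. Take $S=e_1$ and $\mathbf Y=\mathbf J_{e_1}\mathbf J_{e_\ell}\cdots\mathbf J_{e_1}$, which gives the factor $(-1/2)^\ell<0$.

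*Step 2: spanning.* Let $\mathcal V$ be the span of the vectors $(\wedge^k\mathbf X)\pi$, where $\mathbf X$ ranges over products of block averages. The map $t\mapsto\wedge^k(\mathbf I-t\mathbf d_e\mathbf d_e^\top)$ is affine, because the perturbation has rank one. At $t=0,\tfrac12,1$, the matrix inside is $\mathbf I$, $\mathbf J_e$, and the transposition of the endpoints of $e$, respectively.

Thus $\mathcal V$ is invariant under all edge transpositions, and hence under all permutations of the nodes. It contains every wedge of $k$ distinct vectors $\mathbf u_r$, so $\mathcal V=\wedge^kU$.

*Step 3: interpolation.* By Step 2, choose $\mathbf X,\mathbf X'$ with $\langle\omega,(\wedge^k\mathbf X)\pi\rangle\ne0$ and $\langle\omega',(\wedge^k\mathbf X')\pi\rangle\ne0$. The function $\mathbf B\mapsto\langle\omega',(\wedge^k\mathbf B)\omega\rangle$ has strictly opposite signs at $\mathbf X'\mathbf J_S\mathbf X^\top$ and $\mathbf X'\mathbf Y\mathbf X^\top$.

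Both are products of block averages. By Lemma 1, two symmetric schedules also give opposite signs. The same two schedules work on a neighborhood of $(\omega,\omega')$, so compactness bounds their lengths uniformly. Now interpolate. ∎

The next lemma uses the insertion mechanism of [10, 11].

**Lemma 5 (Equalization).** *If $\alpha>1/2$, then $\rho(G)\le\|\wedge^m\mathbf W\|^{1/m}$ for every symmetric layer $\mathbf W$, using only symmetric schedules.*

*Proof.* Let $\mathbf A$ be the product of a symmetric schedule, and let $1\le k<m$. The two largest singular values of $\wedge^k\mathbf A$ are $\sigma_1=s_1\cdots s_k$ and $\sigma_2=s_1\cdots s_{k-1}s_{k+1}$. Write $\wedge^k\mathbf A=\sigma_1\omega\omega'^\top+\mathbf E$ with $\|\mathbf E\|=\sigma_2$, and take $\mathbf B$ from Lemma 4. The term containing $\sigma_1^2$ in $\wedge^k(\mathbf{ABA})$ vanishes. Therefore
$$\|\wedge^k(\mathbf{ABA})\|\le2\sigma_1\sigma_2=2\,\|\wedge^{k-1}\mathbf A\|\,\|\wedge^{k+1}\mathbf A\|. \tag{1}$$
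Since $\mathbf B$ is a contraction, we also have
$$\|\wedge^i(\mathbf{ABA})\|\le\|\wedge^i\mathbf A\|^2\quad\text{for all }i. \tag{2}$$

Assign to a symmetric schedule of length $\tau$ the vector $(\tau^{-1}\log\|\wedge^i\mathbf A\|)_{i=0}^m$. Its $i$th entry lies in $[i\log q,0]$. Consider the limit points $\mathbf p$ of these vectors as $\tau\to\infty$ that satisfy $p_m\le\log\|\wedge^m\mathbf W\|$. They form a compact set, which is nonempty because of the powers of $\mathbf W$. Choose $\mathbf p$ in this set minimizing $\sum_ip_i$.

Suppose $2p_k>p_{k-1}+p_{k+1}$ for some $1\le k<m$. Take schedules whose vectors converge to $\mathbf p$, and replace each product $\mathbf A$ by $\mathbf{ABA}$, of length $2\tau+N$. By (1) and (2), a subsequence converges to some $\mathbf p'\le\mathbf p$ with
$$p'_k\le(p_{k-1}+p_{k+1})/2<p_k .$$
This contradicts minimality.

So the sequence $(p_i)$ is convex. As $p_0=0$, we get $\log\rho(G)\le p_1\le p_m/m$. ∎

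### Proof of Theorem 1

*Upper bounds.* In case (a), apply Lemma 5 to a symmetric layer of least determinant. The layer with weight $\delta$ on a maximum matching has eigenvalue $q$ with multiplicity $\nu$, and all its other eigenvalues are $1$. This gives $\mu(G)\le q^\nu$. In case (b), the same layer has $\|\wedge^{R-2}\mathbf W\|=q^{\nu-1}$, and Lemma 5 applies again.

*Determinant bounds.* Write any layer as $\mathbf W=\mathbf H+\mathbf K$, with $\mathbf H$ symmetric and $\mathbf K$ skew-symmetric. Then $\mathbf H$ is a positive definite layer. The eigenvalues of $\mathbf H^{-1/2}\mathbf K\mathbf H^{-1/2}$ are purely imaginary, so $\det\mathbf W\ge\det\mathbf H\ge\mu(G)$. This is the Ostrowski–Taussky inequality. Consequently
$$\|\mathbf A-\mathbf J\|^{R-1}\ge\det\mathbf A\ge\mu(G)^\tau .$$
Concavity of the logarithm on $[q,1]$, applied to the eigenvalues of $\mathbf H$, also gives
$$\det\mathbf W\ge q^{\operatorname{tr}(\mathbf I-\mathbf W)/(2\delta)}. \tag{3}$$
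The trace is at most $\delta R$, so $\mu(G)=q^{R/2}$ when there is a perfect matching. This proves (a).

A bipartite graph has a vertex cover of size $\nu$ by König's theorem. The trace is then at most $2\delta\nu$, which gives the general lower bound in (b).

*The exact bipartite value.* Let $\mathbf S$ be the diagonal sign matrix of the bipartition. Then $\mathbf{SWS}=\mathbf I-\mathbf Q$, where $Q_{rr}=1-w_{rr}$ and $Q_{rs}=w_{rs}$ for $r\ne s$. The matrix $\mathbf Q$ is nonnegative with row sums at most $2\delta<1$. Write $\operatorname{tr}\mathbf Q=\delta R(1-\theta)$ with $\theta\in[0,1]$.

For a positive vector $\mathbf z$, the vector $\mathbf z'=(\mathbf I-\mathbf Q)^{-1}\mathbf z$ is positive, and
$$\sum_r\frac{z_r}{z'_r}=R-\operatorname{tr}\mathbf Q-\sum_{r\ne s}w_{rs}\frac{z'_s}{z'_r}\le R-2\operatorname{tr}\mathbf Q=R\big(q+(1-q)\theta\big).$$
Here we used $t\ge1+\log t$, and the logarithms cancel by double stochasticity. If $R\ge2/q$, then
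$$q+(1-q)\theta\le q\Big(1+\frac{R\theta}2\log\frac1q\Big)\le q^{1-R\theta/2}.$$
By the AM–GM inequality, $\mathbf S\mathbf W^{-1}\mathbf S$ multiplies the geometric mean of a positive vector by at least $q^{R\theta/2-1}$. By (3), the product of this factor and $\det\mathbf W$ is at least $q^{R/2-1}$.

Apply these inverse layers successively to $\mathbf 1$. Since $\|\mathbf z\|/\sqrt R$ is at least the geometric mean of $\mathbf z$,
$$s_1^{R-2}\ge s_1\cdots s_{R-2}=\det\mathbf A\cdot\|\mathbf A^{-1}\|\ge q^{\tau(R-2)/2}.$$
Hence $\rho(G)\ge\sqrt q$, which matches the upper bound when $\nu=R/2$. ∎

### Proof of Theorem 2

Necessity is proved in Notes S1–S3. For sufficiency, it is enough to send any one prescribed $\mathbf x\in U$ to zero in $O(R^2D\log R)$ rounds. Applying this to a nonzero vector in $\mathbf AU$, where $\mathbf A$ is the product so far, lowers $\dim\mathbf AU$. At most $R-1$ repetitions then give $\mathbf J$.

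Assume first that $R\ge5$. A *fork centered at $v$* consists of five distinct nodes $v,a,b,c,f$ and the edges $va,vb,vc,cf$. Since $G$ is not a star, every node $v$ of degree at least three is the center of a fork. Indeed, either some node $f$ is at distance two from $v$, or $v$ has at least four neighbors, two of which are adjacent. Since $G$ is neither a path nor a cycle, we can fix such a fork.

*Reducing the support.* Take a breadth-first tree $T$ from $v$. It has diameter at most $2D$ and contains $va,vb,vc$. While $T$ has a leaf $\ell\notin\{a,b,c\}$, apply Lemma 3 with $\mathbf y=\mathbf 1_\ell-\mathbf 1_T/|T|$ to make $x_\ell=0$, and delete $\ell$. Finally do the same for $c$.

Every tree used has at least three leaves. By Lemma 1, this takes $O(R^2D\log R)$ rounds. It leaves a zero-sum vector supported on $\{a,v,b\}$.

*Finishing on the fork.* One layer can transfer any amount up to half the difference from the larger endpoint of an edge to the smaller. Up to a global sign and the exchange of $a$ and $b$, there are two cases.

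If $x_a\ge x_b\ge0$, transfer $x_b$ from $b$ to $v$, and then average $a$ with $v$. The result is zero.

If $x_a\ge-x_b>0$, transfer $x_a+x_b$ from $a$ to $v$. Up to scale, this gives the first row below. Each later row is obtained by averaging on the indicated edge, except that the first move transfers one third of the difference.

| Edge | $x_a$ | $x_b$ | $x_v$ | $x_c$ | $x_f$ |
|---|---:|---:|---:|---:|---:|
| start | 36 | −36 | 0 | 0 | 0 |
| $av$ | 24 | −36 | 12 | 0 | 0 |
| $vc$ | 24 | −36 | 6 | 6 | 0 |
| $cf$ | 24 | −36 | 6 | 3 | 3 |
| $bv$ | 24 | −15 | −15 | 3 | 3 |
| $vc$ | 24 | −15 | −6 | −6 | 3 |
| $av$ | 9 | −15 | 9 | −6 | 3 |
| $bv$ | 9 | −3 | −3 | −6 | 3 |
| $av$ | 3 | −3 | 3 | −6 | 3 |
| $bv$ | 3 | 0 | 0 | −6 | 3 |
| $vc$ | 3 | 0 | −3 | −3 | 3 |

Averaging on $av$ and $cf$ now gives zero.

*Small graphs.* On a triangle, two entries have nonnegative product, so the first case applies. If $R=4$ and $G$ contains a four-cycle, average on its two perfect matchings in turn. The only other non-exceptional graph is a triangle with a pendant node. There, Lemma 3 on a spanning star zeroes the pendant node and reduces the problem to the triangle. ∎

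### Proof of Theorem 3

We combine FMMC duality with an estimate of the type used in the quantum union bound [14]. By the minimax theorem, there is a positive semidefinite $\mathbf X$ on $U$, of trace one, with $\operatorname{tr}(\mathbf X(\mathbf I-\mathbf W))\le\gamma$ for every symmetric layer $\mathbf W$.

Put $\mathbf F_0=\mathbf X^{1/2}$, $\mathbf F_{l+1}=\mathbf W^{(l)}\mathbf F_l$ and $\mathbf L_l=\mathbf I-\mathbf W^{(l)}$. Let $\eta=\|\mathbf F_\tau\|_F$, so that $\eta\le\|\mathbf A-\mathbf J\|$. Laziness gives $0\preceq\mathbf L_l\preceq\mathbf I-(\mathbf W^{(l)})^2$. Telescoping then yields $\sum_l\langle\mathbf F_l,\mathbf L_l\mathbf F_l\rangle\le1-\eta^2$. By Cauchy–Schwarz,
$$1-\eta\le\langle\mathbf F_0,\mathbf F_0-\mathbf F_\tau\rangle=\sum_l\langle\mathbf F_0,\mathbf L_l\mathbf F_l\rangle\le\sqrt{\tau\gamma\,(1-\eta^2)} .$$
Thus $1-\eta\le\tau\gamma(1+\eta)$, which rearranges to the claim. ∎

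### Proof of Theorem 4

Implicit constants in the upper bounds depend only on $\Delta$ and $h$.

*Cells.* Choose a maximal family of node-disjoint forks. Every node of degree at least three is the center of a fork, so it lies within distance two of the family. Every node is therefore within distance $h+2$ of it. A simultaneous breadth-first search from the chosen forks partitions $G$ into connected *cells* of size $O(1)$.

In each cell, choose a spanning tree containing its fork. Join these trees along a breadth-first tree of the graph obtained by contracting the cells. The result is a spanning tree $T$ of $G$ with diameter $O(D)$.

*Hierarchy.* The tree of cells has bounded degree. Cutting off the largest branch at a centroid splits any subtree with at least two cells into two parts. Each part has at most a fraction $\beta$ of its cells, for a constant $\beta<1$. Repeat this operation, leaving single cells unchanged. We obtain partitions into *pieces* at levels $0,\dots,L$, with $L=O(\log R)$. Level $0$ is $T$, and level $L$ consists of the cells.

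Every piece contains a fork, so Lemma 3 applies to it. By Lemma 1, its cost on a level-$i$ piece with at least two cells is at most
$$t_i=O(\beta^iRD\log R/\delta).$$
If $G$ is a tree, then $T=G$ and we may instead take $t_i=O(\log R/\gamma(G))$.

*Balancing.* Let $H$ be a level-$i$ piece and let $\mathbf x\in U_H$. Lemma 3 makes the sum of $\mathbf x$ over one child of $H$ zero, and hence also the sum over the other. Recurse in both children in parallel. After $t_i+\dots+t_{L-1}$ rounds, the sum over every cell is zero.

*Factorizing $\mathbf J$.* Let $\mathbf M_i$ be the product of the block averages of the level-$i$ pieces, and put $\mathbf M=\mathbf M_L$. For each level-$i$ piece $H$, the space $\mathbf M_{i+1}U_H$ has dimension at most one. Balance a generator of this space, in all such pieces in parallel, and call the resulting product $\mathbf B_i$.

Then $\mathbf M\mathbf B_i\mathbf M_{i+1}$ annihilates each $U_H$ and fixes each $\mathbf 1_H$, so it equals $\mathbf M_i$. Therefore
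$$\mathbf J=\mathbf M\mathbf B_0\,\mathbf M\mathbf B_1\cdots\mathbf M\mathbf B_{L-1}\,\mathbf M. \tag{4}$$
The total length of the $\mathbf B_i$ is at most $\sum_i(i+1)t_i=O(\tau_0)$.

If $\alpha=1/2$, Theorem 2 applied to all cells in parallel realizes $\mathbf M$ in $O(1)$ rounds. Then (4) is an exact schedule of length $O(\tau_0)$.

If $\alpha>1/2$, choose $C$ so that the $\mathbf B_i$ take at most $\tau/2$ rounds. Approximate each $\mathbf M$ with $\lfloor\tau/(2L+2)\rfloor$ rounds by Lemma 1. The total error is at most $(L+1)\exp(-\Omega(\delta\tau/\log R))$. Since $\gamma\le2\delta$, both choices of $\tau_0$ satisfy $\delta\tau_0=\Omega(\log^3R)$. The prefactor is therefore absorbed when $C$ is large.

*The converse.* Take two complete binary trees with $n\ge3$ nodes each. Join their roots by a path with $k$ edges, where $\log_2n\le k\le n$, and attach a leaf to every interior node of the path. This tree is $(3,1)$-branched, with $R=\Theta(n)$ and $D=\Theta(k)$.

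Let $\mathbf x$ equal $1$ and $-1$ on the two binary trees, vary linearly along the path, and be constant across the added leaf edges. It has zero sum and squared norm at least $2n$. Its energy is at most $4\delta/k$ for every layer. Hence $\gamma\le2\delta/(nk)$, and Theorem 3 gives the claim. ∎

---

# Supplementary Information: The Exceptional Graphs

Throughout, $\alpha=1/2$ and schedules are arbitrary. The bounds therefore hold for larger $\alpha$ too.

## Note S1: Paths

We show that $\epsilon_\tau^\star\ge\cos^\tau(\pi/R)$. Let $w_i\le1/2$ be the weight of edge $\{i,i+1\}$, with $w_0=w_R=0$. The differences $y_i=x_{i+1}-x_i$ evolve by
$$y_i'=(1-2w_i)y_i+w_{i-1}y_{i-1}+w_{i+1}y_{i+1},$$
so nonnegative differences stay nonnegative. For $h_i=\sin(\pi i/R)$ and $\mathbf y\ge0$,
$$\sum_ih_iy_i'=\sum_ih_iy_i\big(1-2w_i(1-\cos\tfrac\pi R)\big)\ge\cos\tfrac\pi R\sum_ih_iy_i .$$
Summation by parts gives $\sum_ih_iy_i=\mathbf f^\top\mathbf x$, where $f_i=h_{i-1}-h_i$. The vector $\mathbf f$ is increasing and has zero sum. Starting from $\mathbf x=\mathbf f$ yields $\mathbf f^\top\mathbf A\mathbf f\ge\cos^\tau(\pi/R)\|\mathbf f\|^2$. ∎

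## Note S2: Stars

We show that $\epsilon_\tau^\star\ge2^{-\tau/(R-2)}$. Let $v$ be the center and let $\mathbf w$ be the vector of edge weights, so $\sum_iw_i\le1/2$. In the coordinates $x_i-x_v$ on $U$, a layer acts as $\mathbf H-\mathbf 1\mathbf w^\top$, where $\mathbf H=\operatorname{diag}(1-w_i)$. Put $\sigma=\mathbf w^\top\mathbf H^{-1}\mathbf 1\le1$. Then
$$\operatorname{adj}(\mathbf H-\mathbf 1\mathbf w^\top)=\det\mathbf H\,\big((1-\sigma)\mathbf H^{-1}+\mathbf H^{-1}\mathbf 1\mathbf w^\top\mathbf H^{-1}\big).$$
This matrix is nonnegative, with row sums $\det\mathbf H/(1-w_i)\ge1/2$. Hence the adjugate of $\mathbf A|_U$ has spectral radius at least $2^{-\tau}$. Its eigenvalues are products of $R-2$ eigenvalues of $\mathbf A|_U$, which proves the bound. ∎

## Note S3: Cycles

We show that for $R\ge5$ every product of layers has rank at least three on $\mathbb R^R$. The argument uses noncrossing paths in the manner of [15].

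*All $3\times3$ minors of a layer are nonnegative.* For principal minors this follows from diagonal dominance. In any other minor, each nonzero term comes from a bijection that moves three nodes by at most one step. Unless it exchanges two adjacent nodes, it preserves cyclic order and has positive sign.

If it exchanges $r$ and $s$, pair it with the positive term that fixes $r$ and $s$ and moves the third node in the same way. The pairing is injective because the third node is not fixed. Since $w_{rs}w_{sr}\le1/4\le w_{rr}w_{ss}$, the minor is nonnegative.

*The case $R\ge6$.* The principal minor on $\{1,3,5\}$ is at least $1/8$ in every layer. By Cauchy–Binet it is positive in every product.

*Reduction to pair averages for $R=5$.* Let $M$ be the set of edges with $w_{rs}=w_{sr}=1/2$. The layer is a direct sum of the pair averages on $M$ and a remaining block $\mathbf W'$.

Principal minors of $\mathbf W'$ of order at most three are positive. Otherwise, take a null vector of such a submatrix and consider its entries of maximal modulus. Each corresponding node has self-weight $1/2$ and puts its remaining weight on maximal entries of the opposite sign. Column sums force equally many maximal entries of each sign. There is then one of each, which gives an edge of $M$, a contradiction.

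It follows that every positive $3\times3$ minor of $\prod_{e\in M}\mathbf J_e$ is also positive for $\mathbf W$. By Cauchy–Binet, it suffices to treat products of pair averages.

*Pair averages on the five-cycle.* Put $\mathbf d_i=\mathbf 1_i-\mathbf 1_{i+1}$, with indices modulo five. Let $K$ be the left kernel of the current product. Averaging edge $i$ replaces $K$ by
$$\operatorname{span}(\mathbf d_i)+(K\cap\mathbf d_i^\perp).$$
Suppose $\dim K=2$, and label the last averaged edge $0$. Write $K=\operatorname{span}(\mathbf d_0,\mathbf z)$ with $\mathbf z\perp\mathbf d_0$, and put $c_i=\mathbf z^\top\mathbf d_i$. We claim that, for a suitable sign of $\mathbf z$,
$$c_1\le0<c_2,\qquad c_3<0\le c_4,\qquad c_1<c_4. \tag{S1}$$
When the dimension first reaches two, we may take $\mathbf z=\mathbf d_2$ or $\mathbf z=-\mathbf d_3$, and (S1) holds. The condition is invariant under reflection, up to sign, so three cases remain.

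- Averaging edge $0$ changes nothing.
- Averaging edge $2$ gives $K=\operatorname{span}(\mathbf d_2,\mathbf d_0)$, because $c_2\ne0$. This is the initial form again.
- Averaging edge $1$ gives $K=\operatorname{span}(\mathbf d_1,\mathbf z+c_1\mathbf d_0)$. After relabeling and changing sign, the new tuple is $(-c_2,-c_3,c_1-c_4,-2c_1)$, which satisfies (S1).

Thus $\dim K$ never exceeds two, and the rank is at least three. ∎
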